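# The Price of Diffusion Posterior Sampling: Sharp Query–Reliability Trade-offs via Forward-Reverse Relays

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained diffusion model can serve as the prior of any inverse problem. For linear problems, FRITES recently showed that alternating a tilted forward step with the ordinary reverse step converges to the posterior. Two questions remain. How many network evaluations does a given, possibly nonlinear, problem require? How does this number depend on the network's reliability away from its training distribution?

We answer both in the worst case over priors. Call a denoiser λ-reliable if it is accurate except with probability $e^{-\lambda}$. Consider any Lipschitz forward operator with $n$ outputs and Gaussian noise, and any compact signal set. We prove that the logarithm of the minimax number of evaluations is a conditional rate–distortion function, up to an additive $\tilde O(\sqrt n)$ and a logarithmic shift of λ. The lower bound is unconditional and covers all adaptive algorithms. A single forward-reverse sweep with a population of particles attains it.

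For invertible linear problems we compute the whole trade-off. It ends at the rate–distortion function of the noise, evaluated at its entropy power. For phase retrieval we compute the leading exponent and show that reliability does not change it.

## 1 Introduction

In an inverse problem one observes $Y=\mathcal A(X)+\xi$ and wants to sample the unknown signal $X$ from its posterior. Diffusion models are attractive priors because one trained denoiser can be reused for every operator $\mathcal A$. Guidance methods do this quickly, with a bias that is hard to control (Chung et al., 2023). Particle methods are consistent but may need very large populations (Wu et al., 2023; Cardoso et al., 2024; Dou & Song, 2024).

FRITES (Anonymous, 2027) aims to avoid this choice by turning the tilted transport of Bruna & Han (2024) into a Markov chain. Its analysis leaves three things open. The iteration count depends on an unquantified spectral gap. The exact tilt is constructed only for linear operators. Finally, the chain evaluates the network away from its training distribution, and the error bound pays a worst-case density ratio for doing so. Known hardness results show that some instances are intractable (Gupta et al., 2024), but they do not give the cost of a prescribed operator.

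We determine that cost. Our contributions are the following.

- **Algorithm.** We replace the identity behind the FRITES tilt by two inequalities, which define a *relay* and make sense for every operator. Any relay gives a posterior sampler that runs one forward-reverse sweep (Theorem 1).
- **Theory.** Every posterior sampler yields a relay of essentially the same cost (Theorem 2). This identifies the optimal exponent for every operator, signal set and reliability level (Theorem 3).
- **Examples.** We evaluate the exponent for invertible linear problems and for phase retrieval (Corollaries 1 and 2). If half the singular values are $1$ and half are $1/2$, the cost falls from $2^{d/4+o(d)}$ under mean-square accuracy to $(4/3)^{d/4+o(d)}$ under high reliability.

Appendix A discusses earlier work and the origin of the techniques.

## 2 Preliminaries

### 2.1 Diffusion models

We index noise levels by their precision $\tau>0$. Let $Q_x^\tau$ be the density of $\mathcal N(x,\tau^{-1}I_d)$. The Ornstein–Uhlenbeck process at time $t$ corresponds to $z=e^tX_t$ and $\tau=(e^{2t}-1)^{-1}$. For $X\sim p_0$ and $Z_\tau\sim Q_X^\tau$, the denoiser is $m(z,\tau)=\mathbb E[X\mid Z_\tau=z]$. By Tweedie's formula it is equivalent to the score.

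**Definition 1.** Fix a tolerance $\varepsilon$. A Borel map $\hat m$ is *λ-reliable* for $p_0$ if
$$\Pr\big(\|\hat m(Z_\tau,\tau)-m(Z_\tau,\tau)\|>\varepsilon\big)\le e^{-\lambda}\qquad\text{for all }\tau>0 .$$

### 2.2 Bayesian inverse problems

We absorb the noise level into $\mathcal A$, so that $Y$ has density $P_x=\mathcal N(\mathcal A(x),I_n)$ given $X=x$. For a measure $\mu$ we write $P_\mu=\int P_x\,\mu(dx)$, and likewise $Q_\mu^\tau$.

**Assumption 1 (Size).** The prior is supported on a known compact set $\mathcal X\subset\mathbb R^d$ containing $0$. An integer $B$ bounds $d$, $n$, the diameter of $\mathcal X$ and the Lipschitz constant of $\mathcal A$. The tolerance is $\varepsilon=B^{-c}$ for a fixed $c\ge70$, and $B$ exceeds a constant depending on $c$.

Constants $C$ depend only on $c$. We have not optimized powers of $B$. Throughout,
$$\Delta=\sqrt{n\log B}+\log B,\qquad \delta=B^{-20}.$$

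By projection we may assume $\|\hat m\|\le B$. An $L^p$ error of at most $\varepsilon/B$ gives $\lambda=p\log B$. Conversely, λ-reliability gives $L^p$ error at most $\varepsilon+2Be^{-\lambda/p}$. The usual assumption of inverse-polynomial mean-square error is therefore the case $\lambda\asymp\log B$.

A *sampler* knows $(\mathcal A,\mathcal X)$, receives $Y$, and evaluates $\hat m$ at no more than $T$ adaptively chosen points $(z,\tau)$. It then outputs $\hat X$. Following Gupta et al. (2024), we measure accuracy for typical observations. The sampler has *failure probability β* if $(\hat X,Y)$ can be coupled with the true pair $(X,Y)$, with the same $Y$, so that
$$\Pr(\|\hat X-X\|>B^{-3})\le\beta .$$
This must hold for every prior on $\mathcal X$ and every λ-reliable denoiser. Let $\mathrm{Cost}_\lambda(\beta)$ be the least $T\ge1$ for which such a sampler exists.

### 2.3 Tilted forward-reverse iterations

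Suppose $\mathcal A(x)=Ax$ and $\tau>\|A\|^2$, which is the range $t<T^*$ of tilted transport. Then a Gaussian kernel $g$ satisfies
$$P_x(y)=\int Q_x^\tau(z)\,g(y\mid z)\,dz. \tag{1}$$
FRITES alternates between the two conditionals of $p_0(x)Q_x^\tau(z)g(y\mid z)$. Identity (1) says that the measurement can be simulated from the noised signal. It fails beyond $T^*$, and it generally fails for nonlinear operators.

## 3 Method

### 3.1 Relays

Let $\mathcal T=B^{-7}\mathbb Z\cap[B^{-4},B^8]$, so that $|\mathcal T|\le B^{15}$. For a query $q=(\tau,z)\in\mathcal T\times\mathbb R^d$, put $Q_x(q)=Q_x^\tau(z)/|\mathcal T|$. This is the density of a training input generated from $x$. Integrals over $q$ include the sum over $\tau$. Let $\Omega=\mathcal T\times\{\|z\|\le2B^3\}$. Samplers are not restricted to this grid.

**Definition 2.** A *relay* of *width* $N\ge1$ and *budget* $\kappa\ge0$ consists of a conditional probability density $f(q\mid y)$, a tilt $g(y,q)\ge0$, and a measurable family $\pi_x(y,q)\ge0$. Both $g$ and $\pi_x$ vanish for $q\notin\Omega$, and for every $x\in\mathcal X$:

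- **(R1)** $\int\pi_x\,dq\le P_x$ and $\iint\pi_x\ge1-\delta$;
- **(R2)** $\pi_x\le N P_xf$ and $\pi_x\le NQ_xg$;
- **(R3)** $\iint Q_x\,g\le1$;
- **(R4)** $\int\pi_x\,dy\le e^\kappa Q_x$.

Thus $\pi_x$ pairs a measurement of $x$ with a query. By (R2), either can be guessed from the other within a factor $N$, without knowing $x$. Condition (R4) limits how far the query lies from the training distribution. A relay does not depend on the prior.

### 3.2 Sampling with one forward-reverse sweep

Set $h=B^{-140}$, $S=B^{85}$ and $J=S/h$. In the variable $W_t=tZ_t$, the learned reverse process is
$$W_0=0,\qquad W_{t+h}=W_t+h\,\hat m(W_t/t,t)+\sqrt h\,\xi_t,\qquad t<S, \tag{2}$$
with standard Gaussian $\xi_t$ and zero drift in the first step. Let $[u]$ be a measurably chosen nearest point of $\mathcal X$ to $u$. The *endpoint* of a path is $x(W)=[W_S/S]$. The path *lands* if $\|W_S/S-x(W)\|\le B^{-32}$.

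A *prefix* $\omega$ consists of a query $q=(\tau,W_\tau/\tau)$ and the earlier points of the path. Let $\hat p(\omega)$ be its density under (2), with $\tau$ uniform on $\mathcal T$. This is an explicit product of Gaussian factors and costs at most $J$ evaluations. Let $\mathrm{br}(\omega\mid q)$ be the density of the earlier points under a Brownian bridge from $0$ to $\tau z$. The bridge is the ordinary forward noising process in these coordinates.

**Algorithm 1.** The input is $y$ and a relay. Put $K=\lceil N/\delta^2\rceil$. Set $g$ and all $\pi_x$ to zero at queries with $\int g(y',q)\,dy'>e^\kappa/\delta$.

1. *Forward step.* Draw $K$ independent prefixes from $F(\omega\mid y)=f(q\mid y)\,\mathrm{br}(\omega\mid q)$. Give them weights $a_i=\hat p(\omega_i)\,g(y,q_i)/F(\omega_i\mid y)$.
2. *Reverse step.* Independently for $j\le K$, choose a prefix with probability proportional to $a_i$ and continue it by (2). If its query is $q$ and its endpoint is $x_j$, set
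$$b_j=\frac{\pi_{x_j}(y,q)}{Q_{x_j}(q)\,g(y,q)}\,\mathbf 1\{\text{the path lands}\}.$$
3. Output $x_j$ with probability proportional to $b_j$.

If all weights vanish at either stage, output $0$.

**Theorem 1.** *Suppose a relay has width $N$ and budget $\kappa$, and $\kappa+270\log B\le\lambda\le B$. Then Algorithm 1 has failure probability at most $1/B$. It makes at most $B^CN$ evaluations, in at most $B^C$ adaptive rounds.*

The proof is in Appendix C.1. The relevant paths may have probability only $e^{-\kappa}$ under the prior, so the usual total variation bound for (2) is too weak. We compare the learned and true path densities pointwise instead. The costs of the two resampling stages then add rather than multiply.

### 3.3 Every sampler yields a relay

**Theorem 2.** *Let $0\le\lambda\le B$. If a sampler makes $T\ge1$ evaluations and has failure probability $1/2$, then there is a relay of width $Te^{C\Delta}$ and budget $\lambda+C\log B$.*

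The proof is in Appendix C.3. The relay conditions are linear, and we dualize three families of them. From the multipliers we build a hard instance: a random codebook that can just be decoded from $Y$, a decoy distribution mixed into the prior, and a set on which the denoiser is wrong. The sampler must make a query that reveals the transmitted codeword. The law of that query supplies the relay.

By Theorems 1 and 2, no iterative scheme improves on the best single sweep by more than a factor $e^{C\Delta}$, up to a logarithmic change in λ.

### 3.4 The optimal exponent

For priors $\mu,\nu$ on $\mathcal X$, define
$$\imath_\mu(x,y)=\log\frac{P_x(y)}{P_\mu(y)},\qquad \jmath_\nu(x,q)=\log\frac{Q_x(q)}{Q_\nu(q)} .$$
A measurable family of probability densities $\pi_x(y,q)$ is *κ-admissible* if its $y$-marginal is $P_x$ and its $q$-marginal is at most $e^\kappa Q_x$. With $X\sim\mu$ and $(Y,\mathbf q)\sim\pi_X$, set
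$$\boxed{\ \mathcal R_\kappa=\sup_{\mu,\nu}\ \inf_{\pi\ \kappa\text{-admissible}}\Big\{I(X;\mathbf q\mid Y)+\mathbb E\big[\imath_\mu(X,Y)-\jmath_\nu(X,\mathbf q)\big]_+\Big\}.\ } \tag{3}$$

The first term is the rate needed to describe the query to someone who knows $Y$. The second is a distortion. It measures how much less evidence for $X$ the denoiser extracts from the query than the measurement contains.

**Theorem 3 (Query–reliability trade-off).** *Under Assumption 1, for all $C\log B\le\lambda\le B$ and $1/B\le\beta\le1/2$,*
$$\mathcal R_{\lambda+C\log B}-C\Delta\ \le\ \log\mathrm{Cost}_\lambda(\beta)\ \le\ \mathcal R_{\lambda-C\log B}+C\Delta .$$

The proof, in Appendix C.5, shows that (3) is essentially the logarithm of the least relay width. No linearity, product structure or limit in the dimension is assumed. The lower bound applies to every implementation of FRITES, plug-and-play or sequential Monte Carlo that accesses the prior through denoiser evaluations.

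## 4 Examples

Both corollaries hold for $1/B\le\beta\le1/2$.

### 4.1 Invertible linear measurements

Let $\mathcal A(x)=Ax$, where $A$ is a square matrix with singular values $1/\sigma_i$. For $\tau>0$ and $s\in(0,\infty)^d$, put
$$R(s)=\tfrac12\sum_i\log_+\frac{\sigma_i^2}{s_i},\qquad D(\tau,s)=\tfrac12\sum_i\big(\tau s_i-1-\log\tau s_i\big),$$
$$E_\lambda=\min_{D(\tau,s)\le\lambda}\Big\{R(s)+\Big[\tfrac12\sum_i\big(\tau s_i-1-\log\tau\sigma_i^2\big)\Big]_+\Big\}. \tag{4}$$

**Corollary 1.** *Let the $\sigma_i$ lie in a fixed compact subinterval of $(0,\infty)$, on which constants may depend. Let $\mathcal X$ be the ball of radius $d^3$, let $B=2d^3$, and let $d$ be large. For $C\log d\le\lambda\le d^2$,*
$$\log\mathrm{Cost}_\lambda(\beta)=E_\lambda+O(\sqrt{d\log d}).$$
*If $\bar\sigma^2$ is the geometric mean of the $\sigma_i^2$, then*
$$E_0=\tfrac14\sum_i\Big|\log\frac{\sigma_i^2}{\bar\sigma^2}\Big|,\qquad E_\infty=\min\Big\{R(s):\tfrac1d\sum_is_i\le\bar\sigma^2\Big\}.$$
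*Moreover, $E_\lambda=E_\infty$ for all $\lambda\ge E_\infty$.*

The value $E_\infty$ is Shannon's rate–distortion function of the noise $A^{-1}\xi$ at its entropy power. It is positive unless all $\sigma_i$ are equal. If half of them are $1$ and half are $\chi>1$, reverse water-filling gives
$$E_0=\frac d4\log\chi,\qquad E_\infty=\frac d4\log\frac{\chi^2}{2\chi-1}.$$
Near $\chi=1$, the exponent is linear in $\chi-1$ under mean-square accuracy and quadratic under high reliability.

### 4.2 Phase retrieval

Let $\mathcal A(x)=|Ux|$ entrywise on $\mathbb C^n\cong\mathbb R^{2n}$, with $U$ unitary. This includes a Fourier transform after a unit-modulus mask. Let $\mathcal X$ be the ball of radius $\rho\sqrt n$.

**Corollary 2.** *If $\rho\ge16$ and $\log B\le n$, then for every $C\log B\le\lambda\le B$,*
$$\log\mathrm{Cost}_\lambda(\beta)=\tfrac n2\log\rho+O(n\log\log\rho).$$

The measurement can carry $n\log\rho-O(n)$ nats about the signal. At high signal-to-noise ratio the exponent is half of this, at every reliability level.

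## 5 Conclusion

Formula (3) gives the worst-case cost of reusing a diffusion prior, for nonlinear as well as linear measurements. It also gives the savings available from a more reliable denoiser. One forward-reverse sweep attains it once the exact tilt is relaxed to a relay.

The result has limits. It counts evaluations only, and an optimal relay may be expensive to compute. The hard priors have exponentially long descriptions, and structured priors can be much easier. The error $\Delta$ does not separate polynomial cost from $e^{\tilde O(\sqrt n)}$. Scores known to infinite precision are outside the model.

# Appendix

Appendix A covers related work, Appendix B lists standard facts, and Appendix C contains the proofs.

## A Related works

The closest result on posterior sampling is that of Gupta et al. (2024). For a coordinate projection with $n$ outputs at inverse-polylogarithmic noise, they prove a $2^{\Omega(n)}$ time bound from exponentially hard one-way functions. Rejection sampling takes time $2^{O(n\log\log d)}\mathrm{poly}(d)$ there. Their hard priors have small score networks, which ours need not have. Our bounds count queries, use no complexity assumption, and match for each operator. Bruna & Han (2024) and Moitra et al. (2026) prove hardness for quadratic tilts and identify tractable cases. Xun et al. (2025) give efficient samplers under local log-concavity.

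For unconditional sampling, Xun & Price (2026) prove query lower bounds with random codebooks and oracles that return a reference score unless a codeword is exposed. Chen et al. (2026) and arXiv:2612.27482 obtain matching accuracy–query trade-offs, which are polynomial in the dimension. Our hard oracle builds on this line of work, including its use of likelihood-ratio cutoffs. We add the measurement, the decoy, and the choice of the whole instance by duality.

Algorithm 1 has the two-stage form of the auxiliary particle filter (Pitt & Shephard, 1999). Its path weights go back to Sohl-Dickstein et al. (2015), and its analysis is in the spirit of Chatterjee & Diaconis (2018). Conditional rate–distortion functions are studied by Gray (1973). Minimizing conditional information over couplings of two channels is the unique information of Bertschinger et al. (2014). The term $\jmath_\nu$ is a mismatched decoding metric in the sense of Lapidoth (1996). Step 2 of Appendix C.4 adapts Marton's (1986) transport approach to the blowing-up lemma.

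## B Preliminaries and background

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$ and let $\xi\sim\gamma$. Write $G^t$ for the closed $t$-neighborhood of a set $G$. Facts F1 and F2 are in Boucheron et al. (2013).

**F1.** We have $\Pr(|\|\xi\|^2-k|>2\sqrt{kt}+2t)\le2e^{-t}$. For $k\le B$ and large $B$, also $\Pr(\|\xi\|>B-1)\le e^{-B^2/5}$.

**F2.** The Poincaré inequality $\mathrm{Var}_\gamma\varphi\le\mathbb E_\gamma\|\nabla\varphi\|^2$ holds. If $\gamma(G)\ge e^{-2\ell}$, then $\gamma(G^{4\sqrt\ell})\ge1-e^{-\ell}$.

**F3** (Strassen, 1965). If a probability measure $\eta$ satisfies $\eta(G)\le\gamma(G^t)+p$ for all closed $G$, then $\eta$ and $\gamma$ can be coupled within distance $t$ except with probability $p$.

**F4** (relative Vapnik–Chervonenkis inequality; Boucheron et al., 2005, Theorem 5.1). Let $\mu_M$ be the empirical measure of $M\ge2$ independent samples from $\mu$ on $\mathbb R^d$. With probability at least $0.99$, every intersection $G$ of a ball and a halfspace satisfies
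$$|\mu_M(G)-\mu(G)|\le C\sqrt{\mu(G)\,\frac{d\log M}M}+C\,\frac{d\log M}M .$$

**F5.** For $B^{-4}\le\tau\le2B^8$, $\|z\|\le2B^3$ and $\|x\|\le2B$, differentiation gives
$$|\partial_\tau\log Q_x^\tau(z)|\le5B^6,\qquad \|\nabla_x\log Q_x^\tau(z)\|=\|\nabla_z\log Q_x^\tau(z)\|\le6B^{11}.$$

## C Proof of theoretical results

### C.1 Proof of Theorem 1

Let $\mathbb P$ be the law of $(\tau,W)$, where $\tau$ is uniform on $\mathcal T$ and $W_t$ is $tX$ plus a Brownian motion. Here $X\sim p_0$, the three are independent, and $t=h,2h,\dots,S$. Let $\hat{\mathbb P}$ be the same law with $W$ generated by (2). We use the following lemma, proved in Appendix C.2.

**Lemma 1.** *Let $\hat m$ be λ-reliable with $\lambda\le B$. Outside a set that has probability at most $CJe^{-\lambda}$ under both laws, $e^{-\delta}\le d\hat{\mathbb P}/d\mathbb P\le e^\delta$.*

Since $J=B^{225}$ and $\lambda\ge\kappa+270\log B$, the lemma gives
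$$\int\varphi\,d|\hat{\mathbb P}-\mathbb P|\le2\delta\int\varphi\,d\mathbb P+\delta\qquad\text{whenever }0\le\varphi\le e^\kappa/\delta. \tag{5}$$

**Step 1: Truncation.** Let $e(q)=\int g(y,q)\,dy$. By (R3), (R4) and Markov's inequality, the truncation removes mass at most $\delta$ from each $\pi_x$. Afterwards $e\le e^\kappa/\delta$. Condition (R3) gives $\int e\,d\mathbb P\le1$, so (5) gives $\int e\,d\hat{\mathbb P}\le2$.

**Step 2: The target.** With $q=(\tau,W_\tau/\tau)$, define
$$\Phi=\frac{\pi_{x(W)}(y,q)}{Q_{x(W)}(q)}\mathbf 1\{W\text{ lands}\},\qquad \Gamma=\Phi\,d\mathbb P\,dy,\qquad\hat\Gamma=\Phi\,d\hat{\mathbb P}\,dy .$$
We write $\Gamma(\omega,y)$ and $\Gamma(y)$ for marginal densities.

Under $\mathbb P$, the path given $W_S$ is a Brownian bridge. Hence $z\sim\mathcal N(W_S/S,(\tau^{-1}-S^{-1})I)$, and the prefix given $q$ has density $\mathrm{br}$. If the path lands, F5 shows that this conditional density of $q$ is within a factor $1\pm\delta$ of $Q_{x(W)}$ on $\Omega$.

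Let $p^\circ$ be the law of $x(W)$ restricted to landing paths. The $(x,\omega,y)$-marginal of $\Gamma$ is then within a factor $1\pm\delta$ of $p^\circ(dx)\,\pi_x(y,q)\,\mathrm{br}(\omega\mid q)$. By (R2),
$$\Gamma(\omega,y)\le2N\,P_{p^\circ}(y)\,F(\omega\mid y). \tag{6}$$

Since $\mathbb E\|W_S/S-X\|^2=d/S$, with probability at least $1-\delta$ the path lands and $\|x(W)-X\|\le2B^{-32}$. Use (R1) and the Lipschitz bound on $\mathcal A$. They show that the $(x,y)$-marginal of $\Gamma$ is within $C\delta$ in total variation of the law of $(x(W),Y)$, where $Y\sim P_X$.

By (R4), $\int\Phi\,dy\le e^\kappa$. So (5) gives $\|\hat\Gamma-\Gamma\|_1\le C\delta$.

**Step 3: The total weight.** Let $\bar a=K^{-1}\sum_ia_i$ and
$$\Sigma_y(\varphi)=\bar a\,K^{-1}\sum_jb_j\,\varphi(x_j,y).$$
By (R2), $f$ and $g$ are positive wherever $\Phi$ is. Therefore $\int\mathbb E\Sigma_y(\varphi)\,dy=\int\varphi\,d\hat\Gamma$ for bounded $\varphi$.

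Given the prefixes, $\Sigma_y(1)$ has mean
$$\bar c=K^{-1}\sum_i\hat\Gamma(\omega_i,y)/F(\omega_i\mid y).$$
Since $0\le b_j\le N$, its conditional variance is at most $N\bar a\bar c/K$. Steps 1 and 2 give $\int\mathbb E\bar a\,dy\le2$ and $\int\mathbb E\bar c\,dy\le2$. By Cauchy–Schwarz,
$$\int\mathbb E|\Sigma_y(1)-\bar c|\,dy\le2\sqrt{N/K}\le2\delta .$$

Define $\bar c_0$ like $\bar c$, with $\Gamma$ in place of $\hat\Gamma$. Then $\int\mathbb E|\bar c-\bar c_0|\,dy\le C\delta$. By (6), $\bar c_0$ has mean $\Gamma(y)$ and variance at most $2NP_{p^\circ}(y)\Gamma(y)/K$. Cauchy–Schwarz and Step 2 now give
$$\int\mathbb E|\Sigma_y(1)-P_{p_0}(y)|\,dy\le C\delta .$$

**Step 4: The output.** Let $|\varphi|\le1$, and let $\bar\varphi$ be the mean of $\varphi(\hat X,y)$ given all particles. Then $\Sigma_y(\varphi)=\Sigma_y(1)\bar\varphi$, so
$$|P_{p_0}(y)\bar\varphi-\Sigma_y(\varphi)|\le|P_{p_0}(y)-\Sigma_y(1)|.$$
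Take expectations and integrate over $y$. The law of $(\hat X,Y)$ is within $C\delta$ of the $(x,y)$-marginal of $\hat\Gamma$, hence of the law of $(x(W),Y)$. Gluing couplings gives failure probability $C\delta\le1/B$.

The algorithm makes at most $2KJ$ evaluations in $J+1$ rounds. ∎

### C.2 Proof of Lemma 1

Given the past, the ratio of the true to the learned density of an increment $u$ is
$$L=\mathbb E\exp\big(\langle u-h\hat m,\,X-\hat m\rangle-h\|X-\hat m\|^2/2\big),$$
where $X$ has its current posterior law.

Call $u$ *short* if $\|u\|\le\sqrt hB$. By F1, an increment fails to be short with conditional probability at most $e^{-B^2/5}$ under either law. For short $u$, Taylor expansion gives
$$|L-1|\le2\sqrt hB\,\|m-\hat m\|+ChB^4 .$$
Since $\varepsilon\le\sqrt h$, this is at most $c_h:=ChB^4$ at a state where the error is at most $\varepsilon$. In the first step it is at most $CB^{-68}$.

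Stop at the first of three events:

1. the current state, at a time $t>0$, has error above $\varepsilon$;
2. an increment is not short;
3. the running sum of $\log L$ leaves $[-\delta,\delta]$.

Unstopped paths satisfy the density bound. At a stop of type 1 or 3, the likelihood ratio of the path so far lies in $[1/2,2]$. For these two types it therefore suffices to bound the probability under one law.

Type 1 has $\mathbb P$-probability at most $Je^{-\lambda}$. Type 2 has probability at most $Je^{-B^2/5}$ under both laws.

For type 3, consider the steps after the first. Put $\zeta=L-1$ if the step starts at an unstopped accurate state and is short, and $\zeta=0$ otherwise. Then $|\zeta|\le c_h$. Under $\hat{\mathbb P}$, the conditional mean of $\zeta$ is zero or a difference of two probabilities of being short. Its absolute value is thus at most $e^{-B^2/5}$.

Also $Jc_h^2\le CB^{-47}$. Up to a stop of type 3, the sums of $\zeta$ and of $\log L$ therefore differ by at most $\delta/4$. The maximal Azuma inequality bounds the $\hat{\mathbb P}$-probability of type 3 by
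$$2\exp\big(-\delta^2/(CJc_h^2)\big)\le e^{-B^2}.\qquad∎$$

### C.3 Proof of Theorem 2

Fix a finite $B^{-40}$-net $V\subset\mathcal X$. Partition the ball $\{\|z\|\le2B^3\}$ into finitely many sets of positive volume and diameter at most $B^{-12}$. A *cell* is the product of one such set with $[\tau,\tau+B^{-7})$, for $\tau\in\mathcal T$. By F5, each $Q_x^\tau(z)$ varies by a factor of at most $2$ on a cell. When integrating over $q$, we identify a cell with its part in $\Omega$.

A *candidate of width $N$* is a triple $(f,g,(\pi_x)_{x\in V})$ as in Definition 2, required to satisfy only $\int\pi_x\,dq\le P_x$, (R2), and $\iint Q_xg<\infty$. Write $|\pi_x|$ for total mass and $\pi_x(\mathsf c)$ for the mass with $q$ in the cell $\mathsf c$. The next lemma, proved in Appendix C.4, says that the other conditions need only hold on average.

**Lemma 2.** *Suppose that for all probability vectors $\mu,\nu$ on $V$ and $\theta$ on pairs $(x,\mathsf c)$, some candidate of width $N\geq 1$ satisfies*
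$$\sum_x\mu(x)|\pi_x|\ge B^{-21},\qquad\iint Q_\nu\,g\le1,\qquad\sum_{x,\mathsf c}\theta(x,\mathsf c)\frac{\pi_x(\mathsf c)}{e^\kappa Q_x(\mathsf c)}\le1. \tag{7}$$
*Then there is a relay of width $Ne^{C\Delta}$ and budget $\kappa+C\log B$.*

Fix the sampler and $\mu,\nu,\theta$. Put $\kappa=\lambda+(c+17)\log B$. We construct a candidate of width $Te^{C\Delta}$ satisfying (7).

**Step 1: Fixing the information level.** We have
$$\nabla_y\imath_\mu(x,y)=\mathcal A(x)-\mathbb E_\mu[\mathcal A(X)\mid Y=y].$$
Its mean square is at most $n$, since $Y$ itself estimates $\mathcal A(X)$ with that error. By F2, $\mathrm{Var}_{P_x}\imath_\mu\le2n$ on a set of $\mu$-measure at least $1/2$.

The means $\mathrm{KL}(P_x\|P_\mu)$ lie in $[0,B^4/2]$. Hence there are an integer $a$ and a set $V_1$ with $\mu(V_1)\ge B^{-5}$ on which the variance bound holds and the mean is within $1$ of $a$. Put $\mu_1=\mu(\cdot\mid V_1)$ and $s_\pm=e^{a\pm21\sqrt n}$. Chebyshev's and Markov's inequalities give
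$$P_x\big(s_-\le P_x/P_\mu\le s_+\big)\ge0.995\qquad(x\in V_1), \tag{8}$$
$$\mu_1\{x:P_x(y)\ge s_-P_\mu(y)\}\le B^5/s_-\qquad(y\in\mathbb R^n). \tag{9}$$

We take $\pi_x=0$ outside $V_1$. Let $M=\lceil s_-B^{-6}\rceil$ and $H=\varepsilon^2B^{-8}M$.

If $H\le8$, then $s_+\le e^{C\Delta}$. In that case take $f=Q_0$, $g=P_\mu\mathbf 1_\Omega$ and
$$\pi_x=P_x\mathbf 1\{P_x\le s_+P_\mu\}\cdot\min(Q_x,Q_0)\mathbf 1_\Omega .$$
This has width $s_+$. The level $\tau=B^{-4}$ alone gives $|\pi_x|\ge1/(2|\mathcal T|)$ on $V_1$, so (7) holds.

From now on $H>8$, and therefore $H\le M\le2s_-B^{-6}$.

**Step 2: The instance.** Draw $M$ independent codewords from $\mu_1$, with empirical measure $\mu_M$. Put
$$\nu_1=(\mu_1+\nu)/2,\qquad p_0=0.99\,\mu_M+0.01\,\nu_1 .$$

A cell $\mathsf c$ is *excluded for $x$* if $\theta(x,\mathsf c)>e^\kappa\mu_1(x)Q_x(\mathsf c)$. A query $(\tau,z)$, at any $\tau>0$, is *allowed for $x$* if $\tau\|z-x\|^2\le B^2$ and it lies in no cell excluded for $x$. For every $\tau$, the $Q_x^\tau$-probability of not being allowed is at most
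$$u(x):=e^{-B^2/5}+2|\mathcal T|\sum_{\mathsf c\text{ excluded for }x}Q_x(\mathsf c).$$
By the definition of exclusion, $\int u\,d\mu_1\le e^{-B^2/5}+2|\mathcal T|e^{-\kappa}$.

For a fixed query let $w(x)=Q_x^\tau(z)/Q_{\nu_1}^\tau(z)$. The query *sees* $x$ if it is allowed for $x$ and $w(x)>H$. The true denoiser is the barycenter of $\Pi=w\,p_0$. We define $\hat m$ as the barycenter of
$$\hat\Pi=0.01\,w\,\nu_1+0.99\min(w,H)\,\mu_1+0.99\,(w-H)_+\mathbf 1\{\text{allowed}\}\,\mu_M. \tag{10}$$
A codeword affects the answer only if the query sees it.

**Step 3: Reliability.** Let $\psi$ be the constant $1$ or $x\mapsto\langle v,x\rangle/B$ with $\|v\|=1$. The superlevel sets of $w$ are balls, and those of $\pm\psi$ are halfspaces or trivial. Also $\int w\,d\mu_1\le2$ and $d\log M\le B^5$. Apply F4 to these level sets, integrate over the levels, and use Jensen's inequality. With probability at least $0.99$, for all queries and all $\psi$,
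$$\Big|\int\min(w,H)\,\psi\,d(\mu_M-\mu_1)\Big|\le C\sqrt{B^5H/M}+CB^5H/M\le C\varepsilon B^{-3/2}.$$

Now $|\Pi|\ge0.01$, and
$$m-\hat m=|\Pi|^{-1}\int(x-\hat m)\,d(\Pi-\hat\Pi).$$
It follows that $\|m-\hat m\|\le\varepsilon/2+2B\eta$. Here $\eta$ is the posterior probability that the signal came from $\mu_M$ and the query is not allowed for it.

At every level, $\mathbb E\eta\le\int u\,d\mu_M$. With probability at least $0.99$ over the codebook, this is at most $100\int u\,d\mu_1$. Markov's inequality and the choice of $\kappa$ then give
$$\Pr(\|m-\hat m\|>\varepsilon)\le\frac{400B}{\varepsilon}\int u\,d\mu_1\le e^{-\lambda}.$$
So $\hat m$ is λ-reliable for $p_0$ with probability at least $0.98$ over the codebook.

**Step 4: The sampler finds the codeword.** Decode $y$ as the first codeword $\phi(y)$ with $P_{\phi(y)}(y)\ge s_-P_\mu(y)$, and arbitrarily if there is none. Let $e_M$ be the error probability for a signal drawn from $\mu_M$. By (8) and (9),
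$$\mathbb Ee_M\le0.005+MB^5/s_-\le0.01 .$$

If $\hat m$ is reliable, the guarantee gives $\|\hat X-\phi(Y)\|\le B^{-3}$ with probability at least $0.49-e_M$ under $p_0$. Now let the signal $X$ be the codeword at a uniformly random index. Then $\|\hat X-X\|\le B^{-3}$ with probability at least $0.48-2e_M$. Averaged over all codebooks, this probability is at least $0.44$.

**Step 5: Low and high levels.** First, no query with $\tau<B^{-4}$ sees a point. Indeed,
$$1/w(x)=\int\exp\big(\tau\langle z-x,x'-x\rangle-\tau\|x'-x\|^2/2\big)\,\nu_1(dx').$$
For an allowed query the exponent is at least $-2$, so $w(x)\le e^2<H$.

Second, let $X\sim\mu_1$ and $Z\sim Q_X^{B^4}$. We claim that $(B^4,Z)$ sees $X$ with probability at least $0.99$. Draw $Y'\sim P_{[Z]}$. Since $\|[Z]-X\|\le2\|Z-X\|$, the pair $(X,Y')$ is within $B^{-1/2}$ in total variation of $(X,Y)$. By (8), the event $G=\{P_X(Y')\ge s_-P_\mu(Y')\}$ has probability at least $0.995-B^{-1/2}$.

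On $\{w(X)\le H\}$, the law of $(X,Z,Y')$ is at most $H$ times a law in which $X\sim\mu_1$ is independent of $(Z,Y')$. By (9),
$$\Pr(G,\ w(X)\le H)\le HB^5/s_-\le2/B .$$
The query fails to be allowed with probability at most $\int u\,d\mu_1\le1/B$. The claim follows.

**Step 6: The candidate.** Run the sampler again, with the same $Y$ and the same random bits, but with the transmitted codeword's term deleted from (10). Given $Y$, this *shadow run* is independent of $X$. The two runs agree up to and including the first query that sees $X$. By Step 4, with probability at least $0.44$ the shadow run makes such a query or outputs a point within $B^{-3}$ of $X$.

Form a list of $T+1$ queries from the shadow run, padding it if necessary. Keep each query with $\tau\le B^8$. For each query $(\tau,z)$ with $\tau>B^8$, and for the output $z$, list $(B^4,z+B^{-2}\xi)$ with fresh noise $\xi$.

A query with $\tau>B^8$ that sees $X$ has $\|z-X\|\le B^{-3}$. For any $z$ that close to $X$, the law of $z+B^{-2}\xi$ is within $1/B$ of $Q_X^{B^4}$. Apply Step 5 to the first such point, and use (8). With probability at least $0.4$, some list entry lies in a cell and sees $X$, and moreover $P_X(Y)\le s_+P_\mu(Y)$.

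Replace each entry by a uniform point of its cell in $\Omega$, using a fixed cell for entries that lie in none. Let $f(\cdot\mid y)$ be the density of a uniformly chosen entry given $Y=y$. Let $\pi_x$ be the density, given $X=x$ and restricted to the event above, of $Y$ and the replacement of the first entry that saw $x$.

Then $\int\pi_x\,dq\le P_x$. Conditional independence gives $\pi_x\le(T+1)P_xf$. Where $\pi_x>0$, we have $P_x\le s_+P_\mu$ and $Q_x\ge HQ_{\nu_1}/4\ge HQ_\nu/8$. With $g=P_\mu f/Q_\nu$, therefore,
$$\pi_x\le(T+1)\frac{8s_+}H\,Q_x\,g\le Te^{C\Delta}Q_x\,g .$$

Finally, $\sum_x\mu(x)|\pi_x|\ge0.4B^{-5}$ and $\iint Q_\nu g=1$. Since $\pi_x$ avoids the cells excluded for $x$, the third sum in (7) is at most $\sum_x\mu_1(x)|\pi_x|\le1$. Lemma 2 completes the proof. ∎

### C.4 Proof of Lemma 2

**Step 1: Separation.** Candidates of width $N$ form a convex set. Consider on it the finitely many affine functions
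$$1-B^{21}|\pi_x|,\qquad\iint Q_xg-1,\qquad\frac{\pi_x(\mathsf c)}{e^\kappa Q_x(\mathsf c)}-1 .$$
Suppose no candidate makes them all smaller than $1/2$. By finite-dimensional separation, some convex combination of them is at least $1/2$ on every candidate. This contradicts (7).

Take a candidate on which all of them are below $1/2$. Average $f$, $g$ and $\pi_x$ over $q$ within each cell, and divide $g$ by $3$. Recall that $Q_x$ varies by at most a factor $2$ on cells. On $V$, conditions (R2)–(R4) now hold with width $6N$ and budget $\kappa+2$. We also have $\int\pi_x\,dq\le P_x$ and $|\pi_x|\ge B^{-22}$.

**Step 2: Repairing a Gaussian marginal.** Put $\ell=22\log B$ and $\sigma^2=\min(1,\sqrt{\ell/n})$. Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_n)$. Suppose $U$ has a law $\eta\le e^\ell\gamma$ on $\mathbb R^n$. We construct $\tilde U\sim\gamma$, with conditional density $k(\cdot\mid U)$, such that except with probability $Ce^{-\ell}$,
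$$k(\tilde U\mid U)\le e^{C\Delta}\phi_\sigma(\tilde U-U),\qquad\gamma(U)\le e^{C\Delta}\gamma(\tilde U). \tag{11}$$

If $\eta(G)>e^{-\ell}$, then $\gamma(G)\ge e^{-2\ell}$. By F2 and F3 there is $U_1\sim\gamma$ with $\|U-U_1\|\le4\sqrt\ell$ except with probability $e^{-\ell}$. With fresh noise $\xi$, set
$$\tilde U=\sqrt{1-\sigma^2}\,U_1+\sigma\xi=U+v+\sigma\xi .$$
Then $\tilde U\sim\gamma$ and $\|v\|\le\|U-U_1\|+\sigma^2\|U_1\|$. By F1, except with probability $Ce^{-\ell}$,
$$\|v\|^2/\sigma^2\le C\big(\ell/\sigma^2+\sigma^2(n+\ell)\big)\le C\Delta .$$

The ratio $k(\tilde U\mid U)/\phi_\sigma(\sigma\xi)$ has mean one, so it is at most $e^\ell$ except with probability $e^{-\ell}$. With the same exceptional probability,
$$\log\frac{\phi_\sigma(\sigma\xi)}{\phi_\sigma(v+\sigma\xi)}=\frac{\|v\|^2}{2\sigma^2}+\frac{\langle v,\xi\rangle}\sigma\le\frac{\|v\|^2}{\sigma^2}+\ell .$$
This proves the first bound in (11). For the second, apply F1 with $t=2\ell$. Both $\|U\|^2$ and $\|\tilde U\|^2$ are within $C\Delta$ of $n$ except with probability $Ce^{-\ell}$.

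**Step 3: Full mass.** For $x\in V$, draw $(Y,\mathbf q)$ from $\pi_x/|\pi_x|$. Apply the kernel of Step 2 to $U=Y-\mathcal A(x)$, and put $\tilde Y=\mathcal A(x)+\tilde U$. Let $\tilde\pi_x$ be the density of $(\tilde Y,\mathbf q)$ restricted to the event that (11) holds and $\|\tilde U\|\le B$.

Its $y$-marginal is at most $P_x$, its mass is at least $1-\delta/2$, and its $q$-marginal is at most $e^{\kappa+2+\ell}Q_x$. Let $\tilde f$ and $\tilde g$ be the convolutions of $f$ and $g$ with $\phi_\sigma$ in the variable $y$. They do not depend on $x$, $\tilde f$ is a conditional density, and (R3) is preserved. By (11) and (R2),
$$\tilde\pi_x\le Ne^{C\Delta}P_x\tilde f,\qquad\tilde\pi_x\le Ne^{C\Delta}Q_x\tilde g .$$

**Step 4: Leaving the net.** For $x\in\mathcal X$, let $x'$ be a nearest point of $V$, with ties broken in a fixed order. Use $(1-\delta/2)\tilde\pi_{x'}$ as the density for $x$. On its support, $P_x/P_{x'}=1+O(B^{-29})$. By F5, the same holds for $Q_x/Q_{x'}$ on all of $\Omega$. After halving $\tilde g$ and enlarging $C$, conditions (R1)–(R4) hold on $\mathcal X$. ∎

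### C.5 Proof of Theorem 3

Given $\mu,\nu$ and an admissible $\pi$, let $f$ be the conditional density of $\mathbf q$ given $Y$, and let $g=P_\mu f/Q_\nu$. Define
$$\Lambda(f,g)=\max\Big\{\log\frac{\pi_X}{P_Xf},\ \log\frac{\pi_X}{Q_Xg}\Big\}.$$
The first entry has mean $I(X;\mathbf q\mid Y)$. The second exceeds it by $\imath_\mu-\jmath_\nu$. Hence the objective in (3) equals $\mathbb E\Lambda(f,g)$.

**Upper bound.** Let $0\le\kappa\le B$. The choice $\pi_x=P_xQ_x$ shows that $\mathcal R_\kappa\le B^{10}$.

Given $\mu,\nu$ on $V$, choose $\pi$ with $\mathbb E\Lambda\le\mathcal R_\kappa+1$. The negative part of $\Lambda$ has mean at most $\mathbb E[P_Xf/\pi_X]\le1$. By Markov's inequality,
$$\Pr(\Lambda\le\mathcal R_\kappa+3)\ge1/(\mathcal R_\kappa+3).$$
Restrict $\pi$ to this event, and restrict $\pi$ and $g$ to $\Omega$. By F1, the second restriction loses mass at most $e^{\kappa-B^2/5}$. Since $Q_x/Q_\nu$ is bounded on $\Omega$, we obtain a candidate of width $e^{\mathcal R_\kappa+3}$. It satisfies (7) for every $\theta$.

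Lemma 2 and Theorem 1, with $\kappa=\lambda-C\log B$, give the upper bound.

**Lower bound.** By Theorem 2, it suffices to show that a relay $(f^0,g^0,\pi^0)$ of width $N$ and budget $\kappa$ forces $\mathcal R_{\kappa+1}\le\log N+C$.

Fix $\mu,\nu$. Put $r_x=(P_x-\int\pi_x^0\,dq)\,Q_x$ and $\pi_x=\pi_x^0+r_x$. This family is $(\kappa+1)$-admissible. Let $f^1=(f^0+Q_0)/2$ and $g^1=(g^0+P_0)/2$.

The pair $(Y,\mathbf q)$ has density $P_\mu f$. So $\mathbb E[f^1/f]\le1$, and by (R3), $\mathbb E[g^1/g]\le\iint Q_\nu g^1\le1$. Therefore
$$\mathbb E\Lambda(f,g)\le\mathbb E\Lambda(f^1,g^1)+2 .$$

On $\{r_x\le\pi_x^0\}$, condition (R2) gives $\Lambda(f^1,g^1)\le\log4N$. The complement has $\pi_x$-mass at most $2\delta$. There $\pi_x\le2P_xQ_x$, and so
$$\Lambda(f^1,g^1)\le\log4+|\log(Q_x/Q_0)|+|\log(P_x/P_0)| .$$
The right side has norm at most $CB^{10}$ in $L^2(P_xQ_x)$. By Cauchy–Schwarz, the complement contributes at most $C\sqrt\delta B^{10}=C$. ∎

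### C.6 Proof of Corollary 1

Rotating $x$ and transforming $y$ linearly preserves all density ratios. We may thus write $Y_i=X_i+\sigma_i\xi_i$.

**Step 1: The function $E_\lambda$.** The objective in (4) equals
$$\max\Big\{R(s),\ \tfrac12\sum_i\log_+(s_i/\sigma_i^2)+D(\tau,s)\Big\}. \tag{12}$$
Clamping $1/\tau$ and all $s_i$ to $[\min_i\sigma_i^2,\max_i\sigma_i^2]$ increases no term of (12). We restrict to this range. There $\sum_i(\tau s_i-1)^2\le CD$ and $E_\lambda\le Cd$.

For $0\le t\le1$, replace $\tau s_i$ by $1+t(\tau s_i-1)$. By convexity, $D$ is multiplied by at most $t$. The objective changes by at most $C(1-t)\sqrt{dD}$. Hence
$$0\le E_{\lambda'}-E_\lambda\le C(\lambda-\lambda')\sqrt{d/\lambda}\qquad(0\le\lambda'\le\lambda). \tag{13}$$

At $\lambda=0$, all $s_i$ equal $1/\tau$. The two entries of (12) are monotone in opposite directions and meet at $1/\tau=\bar\sigma^2$. This gives $E_0$.

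At $\lambda=\infty$, the best $1/\tau$ is the mean $\bar s$ of the $s_i$. The objective becomes $R(s)+\frac d2\log_+(\bar s/\bar\sigma^2)$. Scaling $s$ down to $\bar s=\bar\sigma^2$ does not increase it, which gives $E_\infty$. By (12), an unconstrained minimizer has $D\le E_\infty$, so $E_\lambda=E_\infty$ for $\lambda\ge E_\infty$.

**Step 2: Upper bound.** Take a minimizer for $E_{\lambda'}$. Round $\tau$ to $\mathcal T$ and perturb $s$ so that $s_i\ne\sigma_i^2$. This changes $D$ and the objective by $O(1)$.

Couple $Y_i-x_i\sim\mathcal N(0,\sigma_i^2)$ and $Z_i-x_i\sim\mathcal N(0,s_i)$ by adding independent noise to the one with smaller variance. Do this independently across $i$, and let $\pi_x$ be the law of $(Y,(\tau,Z))$. At level $\tau$, let $f$ and $g$ both be the Gaussian density of $y-z$ with variances $|s_i-\sigma_i^2|$. Set them to zero at other levels.

The variables $\log(\pi_x/P_xf)$ and $\log(\pi_x/Q_x^\tau g)$ have the two entries of (12) as their means, and variances $O(d)$. The log-ratio of the density of $Z$ to $Q_x^\tau$ has mean $D$ and variance $\frac12\sum_i(\tau s_i-1)^2\le CD$.

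Restrict $\pi_x$ and $g$ to $\Omega$, and restrict $\pi_x$ to the event that these three variables are within ten standard deviations of their means. This gives a candidate with $|\pi_x|\ge1/2$ and $\log N\le E_{\lambda'}+C\sqrt d$. It satisfies (7) with $\kappa=\lambda'+C\sqrt{\lambda'}+C\log B$.

Choose $\lambda'=\lambda-C'(\sqrt\lambda+\log B)$ with $C'$ large enough. Lemma 2, Theorem 1 and (13) give the upper bound.

**Step 3: Lower bound.** Let $\kappa\le2d^2$. Let $\nu$ be uniform on $\mathcal X$, whose volume we call $v$. Let $\mu$ be uniform on the ball of radius $d^3-d^2$, whose volume is at least $v/4$. Fix a κ-admissible family, and put $s_i(\tau)=\mathbb E[(Z_i-X_i)^2\mid\tau]$.

*The constraint.* Levels with $\Pr(\tau)<1/(B|\mathcal T|)$ have total probability at most $1/B$. At any other level, the conditional law of $Z-X$ is at most $Be^\kappa\mathcal N(0,I/\tau)$. Gaussians maximize entropy for given second moments, so
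$$D(\tau,s(\tau))\le\kappa+\log B .$$

*The rate.* Write $\mathsf h$ for differential entropy. We have $\Pr(Y\notin\mathcal X)\le e^{-d}$. Comparing with the equal mixture of $\nu$ and $\mathcal N(0,d^6I)$ gives $\mathsf h(Y)\le\log v+C$. Hence
$$\mathsf h(X\mid Y)\ge\tfrac12\sum_i\log(2\pi e\sigma_i^2)-C .$$
Bound $\mathsf h(X\mid Y,\mathbf q)$ by the cross-entropy with a product density. Its $i$-th factor is $\mathcal N(Z_i,s_i)$ if $s_i(\tau)<\sigma_i^2$, and $\mathcal N(Y_i,\sigma_i^2)$ otherwise. This gives
$$I(X;\mathbf q\mid Y)\ge\mathbb ER(s(\tau))-\tfrac12\mathbb E\max_{\tau}\sum_{i:\,s_i(\tau)\ge\sigma_i^2}(\xi_i^2-1)-C .$$
The maximum is over at most $B^{15}$ fixed sums. By F1, its mean is $O(\sqrt{d\log d})$.

*The distortion.* Since $P_\mu\le4/v$,
$$\imath_\mu\ge\log(v/4)-\tfrac12\sum_i\log(2\pi e\sigma_i^2)-\tfrac12(\|\xi\|^2-d). \tag{14}$$
For $\tau\ge1/d$ we have
$$\log\big(vQ_\nu^\tau(Z)\big)\ge-1-\tfrac\tau2\|Z-X\|^2\,\mathbf 1\{\|Z-X\|>d^2/2\}. \tag{15}$$
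If the indicator vanishes, (15) follows by integrating over the ball of radius $d^2/2$ about $Z$. Otherwise, integrate over the ball of radius $d^2$ about $X$ and use its symmetry. The last term of (15), restricted to $\tau\ge1/d$, has mean $o(1)$ by admissibility and F1.

By Jensen's inequality, the conditional distortion at a level $\tau\ge1/d$ is therefore at least the positive-part term in (4), minus an error of overall mean $O(\sqrt d)$.

For $\tau<1/d$, integrate over the ball of radius $d$ about $X$, whose volume is at least $(2\sqrt d)^d$. Jensen's inequality gives $\jmath_\nu\le\log v-\frac d2\log d$. By (14), the conditional distortion is then at least $\frac d2\log d-Cd\ge E_0$, up to the same error.

Combining these bounds gives $\mathcal R_\kappa\ge E_{\kappa+\log B}-C\sqrt{d\log d}$. Theorem 3 and (13) finish the proof. ∎

### C.7 Proof of Corollary 2

By unitary invariance we take $U=I$. Note that $\Delta\le2n$.

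**Upper bound.** Let $\tau\in\mathcal T$ be nearest to $1/\rho$. At this level, take $\pi_x=P_xQ_x^\tau$ restricted to
$$\big\|y-|x|\big\|^2\le10n,\qquad\tau\|z-x\|^2\le20n .$$
Its mass is at least $0.8$. For $q\in\Omega$, let $g(\cdot,q)=\mathcal N(|z|,\rho I_n)$. On the support of $\pi_x$ we have $P_x\le(C\sqrt\rho)^ng$.

Let $f(\cdot\mid y)$ be the law of the query at level $\tau$ with $z=(y_je^{i\Theta_j})_j+\tau^{-1/2}\xi$, where the phases $\Theta_j$ are independent and uniform. Consider the event that every $\Theta_j$ is within $\min(\pi,\sqrt\rho/|x_j|)$ of $\arg x_j$. By the AM–GM inequality, its probability is at least
$$\prod_j\big(\pi(1+|x_j|/\sqrt\rho)\big)^{-1}\ge(C\sqrt\rho)^{-n}.$$
On this event, and on the support of $\pi_x$, the center of the Gaussian is within $C\sqrt{n\rho}$ of $z$. Hence $Q_x^\tau\le(C\sqrt\rho)^nf$ there.

We have a candidate of width $|\mathcal T|(C\sqrt\rho)^n$ that satisfies (7) with $\kappa=\log|\mathcal T|$. Apply Lemma 2 and Theorem 1.

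**Lower bound.** Let $\nu$ be uniform on $\{|x_j|\le\rho\text{ for all }j\}$. Let $\mu$ be uniform on $\{\rho/4\le|x_j|\le\rho/2\text{ for all }j\}$. Since $\mathsf h(Y)\ge\mathsf h(|X|)$, we have $\mathbb E\imath_\mu=I(X;Y)\ge n\log\rho-Cn$.

For any admissible family, put $r_j=\min(|Z_j-X_j|,\rho)$ and $u=\mathbb E\sum_j\log(\rho/r_j)\ge0$. Take the disc of radius $r_j/4$ centered at distance $r_j/4$ from $X_j$ in the direction of $Z_j$. It lies in $\{|x_j|\le\rho\}$, and its points are at least as close to $Z_j$ as $X_j$ is. Thus $Q_\nu/Q_X\ge\prod_j(r_j/4\rho)^2$, and
$$\mathbb E[\imath_\mu-\jmath_\nu]_+\ge(n\log\rho-2u)_+-Cn .$$

Given $Y$, the coordinates of $X$ are independent, with uniform phases and moduli at least $\rho/4$. For a fixed $z$, therefore, $\Pr(r_j\le t\mid Y)\le Ct/\rho$. It follows that $\mathbb E[(\rho/r_j)^{1-\vartheta}\mid Y]\le C/\vartheta$ for $0<\vartheta<1$. The Donsker–Varadhan inequality gives
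$$I(X;\mathbf q\mid Y)\ge(1-\vartheta)u-n\log(C/\vartheta).$$

For $u\ge0$ we have $(1-\vartheta)u+(n\log\rho-2u)_+\ge\frac{1-\vartheta}2\,n\log\rho$. Taking $\vartheta=1/\log\rho$ yields
$$\mathcal R_\kappa\ge\tfrac n2\log\rho-Cn\log\log\rho\qquad\text{for every }\kappa\ge0 .$$
Theorem 3 completes the proof. ∎
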